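# Principal Components Are Optimal for Nonlinear Gaussian Approximation up to One Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallat and Zeitouni conjectured in 2000 that no orthonormal basis gives a Gaussian signal a smaller expected best $M$-term error than the Karhunen–Loève basis. The conjecture is known to hold up to a large universal factor in the error, and up to a factor $1+O(M^{-1/2})$ in the retained energy.

We prove that it holds up to a single coefficient. In every dimension and for every covariance, the Karhunen–Loève basis with $M+1$ terms is at least as accurate as any orthonormal basis with $M$ terms. This remains true if the competitor uses $M$ terms only on average, and in that form the one extra coefficient is best possible.

For equal budgets we obtain the factor $1+1/M$ for the retained energy and the factor $6$ for the error. The latter comes from determining the optimal constant in a comparison inequality of Litvak and Tikhomirov. We also prove the conjecture exactly when all but one coefficient are kept, which settles it in dimension three. The exact conjecture for the remaining values of $M$ is not proved here.

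## I. Introduction

A basic way to compress a signal $\mathbf x\in\mathbb R^n$ is to apply an orthogonal transform $\mathbf\Omega$ and keep the $M$ largest coefficients. Learning a transform for a class of signals then means solving

$$
\min_{\mathbf\Omega}\ \mathbb E\ \min_{|S|\le M}\ \sum_{i\notin S}(\mathbf\Omega\mathbf x)_i^2 . \tag{1}
$$

If the set $S$ has to be fixed in advance, the solution is given by the principal components, that is, by the Karhunen–Loève (KL) basis. In (1), however, $S$ depends on the signal, and the solution is not known even for Gaussian data.

Write $\mathcal E_M(\mathbf\Omega)$ for the objective in (1) and $\mathbf U$ for the KL transform. Mallat and Zeitouni [1] conjectured that every centered real Gaussian signal satisfies

$$
\mathcal E_M(\mathbf U)\le \mathcal E_M(\mathbf\Omega)\qquad\text{for all orthogonal }\mathbf\Omega\text{ and all }M. \tag{2}
$$

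The difficulty is that a rotation does two things. It evens out the variances of the coefficients, which is harmful. It also makes the coefficients dependent, which can help.

Our main result, Theorem 7 in Section IV, shows that the net gain is never worth more than one coefficient:

$$
\mathcal E_{M+1}(\mathbf U)\le \mathcal E_M(\mathbf\Omega). \tag{3}
$$

There is no multiplicative constant, and no assumption on $n$, $M$ or the spectrum. The same section treats equal budgets. Theorem 9 proves (2) up to the factor $6$, and Theorem 11 proves it exactly for $M=n-1$.

Section V derives relative error bounds of order $1/M$, extends (3) to Gaussian scale mixtures, and gives a finite-sample guarantee for principal component analysis. Section VI explains in which sense the constants are optimal.

## II. Notation

Vectors and matrices are set in bold. We write $v_+=\max(v,0)$, and $g,g_1,g_2,\dots$ are independent standard Gaussian variables. The signal $\mathbf x\in\mathbb R^n$ is centered Gaussian with covariance $\mathbf\Sigma$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n\ge0$, and the rows $\mathbf u_j^\top$ of $\mathbf U$ are corresponding orthonormal eigenvectors.

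A matrix $\mathbf\Omega\in\mathbb R^{m\times n}$ is a *Parseval operator* if $\mathbf\Omega^\top\mathbf\Omega=\mathbf I$. For $m=n$ these are the orthogonal matrices.

**Definition 1.** For a Parseval operator $\mathbf\Omega$ and an integer $M\ge0$, the *error* and the *retained energy* are

$$
\mathcal E_M(\mathbf\Omega)=\mathbb E\min_{|S|\le M}\sum_{i\notin S}(\mathbf\Omega\mathbf x)_i^2,
\qquad
\mathcal T_M(\mathbf\Omega)=\operatorname{tr}\mathbf\Sigma-\mathcal E_M(\mathbf\Omega).
$$

For real $M\ge0$, the *average-budget error* $\bar{\mathcal E}_M(\mathbf\Omega)$ is the infimum of $\mathbb E\sum_{i\notin S}(\mathbf\Omega\mathbf x)_i^2$ over all random sets $S$, which may depend on $\mathbf x$, with $\mathbb E|S|\le M$.

Clearly $\bar{\mathcal E}_M\le\mathcal E_M$. For $m>n$, both errors are measured on the coefficients $\mathbf\Omega\mathbf x$.

Finally, put $G(u)=\mathbb P(|g|>u)$ and $c=\sqrt{2/\pi}$. We use the following elementary facts, which are verified in the appendix:

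$$
-\ln G\ \text{ is convex and increasing on }[0,\infty),\qquad 1-cu\le G(u)\le e^{-cu}. \tag{4}
$$

## III. Related Work

Mallat and Zeitouni [1] prove (2) for $M=1$. They use Šidák's inequality to replace the coefficients by independent ones with the same variances, and then apply a majorization argument. Their note also records an example of van Handel showing that the first step fails for $n=3$ and $M=2$. That case of the conjecture is covered by Theorem 11 below.

Gordon, Litvak, Schütt and Werner [2] compare the minimum modulus of independent Gaussian variables with that of arbitrarily dependent variables having the same marginals. For $p$-th moments they obtain the constant $\Gamma(2+p)$.

Litvak and Tikhomirov [3, Theorem 1.2] extend this comparison to the sum of the $k$ smallest terms, with constant $6(Cp)^p$ for an absolute $C$. They deduce (2) up to a universal factor. Theorem 9 shows that $\Gamma(2+p)$ is valid for every $k$. Its proof uses the bounds (4) and the splitting index of [3, Lemma 2.3], but avoids their partition of the variables into groups.

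Gao, Ji and Liu [4] prove the retained-energy form of (2) up to a factor $1+O(M^{-1/2})$. They relax the selection of coefficients to a deterministic threshold, remove the rotation by majorization, and bound the remaining loss by the correlation gap of a uniform matroid. Lemmas 3 and 4 below are their first two steps, written for the error. Our contribution is a different last step, which treats all threshold levels together and improves the factor to $1+1/M$. Kunisky [5] studies a related extremal problem for Gaussian minima and lists (2) as open in 2026.

Comparing a simple method that has slightly more resources with the optimal method is a familiar idea, with the theorem of Bulow and Klemperer [6] as a well-known instance. The single-crossing comparison with exponential laws in Lemma 6 is a standard device in reliability theory [7]. Sequential conditioning along a Cholesky factorization, used in Theorem 11, is standard in the computation of Gaussian probabilities [8]. To our knowledge, neither (3) nor the case $M=n-1$ of (2) has appeared before.

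## IV. Comparison of Approximation Errors

We first reduce the problem to a question about independent variables. We then answer that question in two ways, once with an extra coefficient and once with a multiplicative constant.

### A. Order Statistics and Their Mean-Field Cost

Let $a_1,\dots,a_n$ be nonnegative random variables with order statistics $a_{(1)}\le\dots\le a_{(n)}$. Put

$$
Z(u)=\#\{j: a_j\le u\},\qquad \mu(u)=\mathbb E Z(u).
$$

**Definition 2.** For $p>0$, an integer $0\le k\le n$ and a real $0\le\kappa\le n$, let

$$
B_p(k)=\mathbb E\sum_{j=1}^k a_{(j)}^p=\int_0^\infty \mathbb E\,(k-Z(u))_+\;pu^{p-1}\,du,
$$

$$
Q_p(\kappa)=\int_0^\infty(\kappa-\mu(u))_+\;pu^{p-1}\,du .
$$

We call $Q_p$ the *mean-field cost*. It depends only on the marginal distributions, and Jensen's inequality gives $Q_p(k)\le B_p(k)$.

**Lemma 3.** Let $0\le M\le n$. Then

$$
Q_p(n-M)=\sup_{r\ge0}\Big\{\sum_{j=1}^n\mathbb E\min(a_j,r)^p-Mr^p\Big\}, \tag{5}
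$$

and every random set $S$ with $\mathbb E|S|\le M$ satisfies $\mathbb E\sum_{j\notin S}a_j^p\ge Q_p(n-M)$.

*Proof.* The expression in braces equals $\int_0^r(n-M-\mu(u))\,pu^{p-1}du$. Since $\mu$ is nondecreasing, its supremum is $Q_p(n-M)$. For the second claim, take expectations in

$$
\sum_{j\notin S}a_j^p\ \ge\ \sum_{j=1}^n\min(a_j,r)^p-|S|\,r^p. \qquad\square
$$

The next lemma removes the transform from the problem.

**Lemma 4.** Let $a_j=\sqrt{\lambda_j}\,|g_j|$. For every Parseval operator $\mathbf\Omega$ and every $0\le M\le n$,

$$
\bar{\mathcal E}_M(\mathbf\Omega)\ge Q_2(n-M).
$$

*Proof.* Fix $r\ge 0$. The function $h(v)=\mathbb E\min(vg^2,r^2)$ is concave on $[0,\infty)$, and $h(0)=0$.

Let $\boldsymbol\omega_i^\top$ be the rows of $\mathbf\Omega$ and put $w_{ij}=\langle\boldsymbol\omega_i,\mathbf u_j\rangle^2$. Then $\sum_iw_{ij}=1$. Also $\sum_jw_{ij}=\|\boldsymbol\omega_i\|_2^2\le1$, because $\mathbf\Omega\mathbf\Omega^\top$ is an orthogonal projection. The coefficient $(\mathbf\Omega\mathbf x)_i$ has variance $\sum_jw_{ij}\lambda_j$, so

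$$
\sum_i\mathbb E\min\big((\mathbf\Omega\mathbf x)_i^2,r^2\big)
=\sum_ih\Big(\sum_jw_{ij}\lambda_j\Big)\ge\sum_{i,j}w_{ij}h(\lambda_j)=\sum_jh(\lambda_j).
$$

Apply Lemma 3 to the $m$ variables $|(\mathbf\Omega\mathbf x)_i|$. This gives $\bar{\mathcal E}_M(\mathbf\Omega)\ge\sum_jh(\lambda_j)-Mr^2$. Now take the supremum over $r$ and use (5). $\square$

For the variables of Lemma 4 we have $\mathcal E_M(\mathbf U)=B_2(n-M)$. It therefore remains to bound $B_2$ from above in terms of $Q_2$.

### B. The Bound with One Extra Coefficient

We begin with exponential variables. For them $B_p$ obeys an exact recursion, and a shifted mean-field cost turns out to be a supersolution of it. Each power costs a shift of one half.

**Lemma 5.** Let $a_1,\dots,a_n$ be independent exponential variables with arbitrary rates $q_1,\dots,q_n>0$. For $0\le k\le n-2$,

$$
B_1(k)\le Q_1\big(k+\tfrac12\big),\qquad B_2(k)\le Q_2(k+1).
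$$

*Proof.* Let $q=\sum_jq_j$, and let a superscript $(j)$ refer to the family with $a_j$ removed. Conditioning on the smallest variable gives, for $k\ge1$,

$$
\begin{aligned}
q\,B_1(k)&=k+\sum_jq_jB_1^{(j)}(k-1),\\
q\,B_2(k)&=2B_1(k)+\sum_jq_jB_2^{(j)}(k-1).
\end{aligned} \tag{6}
$$

The computation is written out in the appendix. We claim that for $1\le\kappa<n$,

$$
\begin{aligned}
q\,Q_1(\kappa)&\ge\kappa-\tfrac12+\sum_jq_jQ_1^{(j)}(\kappa-1),\\
q\,Q_2(\kappa)&\ge2Q_1\big(\kappa-\tfrac12\big)+\sum_jq_jQ_2^{(j)}(\kappa-1).
\end{aligned} \tag{7}
$$

*Proof of (7).* Put $D(u)=\kappa-\mu(u)$. Then $D(0)=\kappa$ and $D'(u)=-\sum_jq_je^{-q_ju}$. As $\kappa<n$, the function $D$ has a unique zero $r<\infty$. Removing $a_j$ gives

$$
\kappa-1-\mu^{(j)}(u)=D(u)-e^{-q_ju},
$$

and therefore

$$
Q_p(\kappa)-Q_p^{(j)}(\kappa-1)=\int_0^r\min\big(D(u),e^{-q_ju}\big)\,pu^{p-1}du .
$$

For $v\ge0$ and $0\le t\le1$ we have $\min(v,t)\ge t\min(v,1)$. Define

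$$
H(v)=\int_0^v\min(w,1)\,dw,\qquad v\ge0 .
$$

This equals $v^2/2$ for $v\le1$ and $v-\frac12$ for $v\ge1$, so $H(v)\ge(v-\frac12)_+$. Multiplying by $q_j$ and summing, we obtain

$$
\begin{aligned}
q\,Q_p(\kappa)-\sum_jq_jQ_p^{(j)}(\kappa-1)
&\ge\int_0^r\min(D(u),1)\,(-D'(u))\;pu^{p-1}du\\
&=-\int_0^r(H\circ D)'(u)\;pu^{p-1}du .
\end{aligned}
$$

For $p=1$ the right-hand side is $H(\kappa)=\kappa-\frac12$. For $p=2$, integration by parts and $H(D(r))=0$ show that it equals

$$
2\int_0^rH(D(u))\,du\ \ge\ 2\int_0^r\big(D(u)-\tfrac12\big)_+du=2Q_1\big(\kappa-\tfrac12\big).
$$

This proves (7).

*Induction.* We argue by induction on $k$, simultaneously for all $n\ge k+2$ and all rates. The case $k=0$ is trivial. For $k\ge1$, use (6), the induction hypothesis, and (7) with $\kappa=k+\frac12$:

$$
q\,B_1(k)\le k+\sum_jq_jQ_1^{(j)}\big(k-\tfrac12\big)\le q\,Q_1\big(k+\tfrac12\big).
$$

Insert this in the second line of (6), and use (7) with $\kappa=k+1$:

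$$
q\,B_2(k)\le2Q_1\big(k+\tfrac12\big)+\sum_jq_jQ_2^{(j)}(k)\le q\,Q_2(k+1). \qquad\square
$$

To pass to Gaussian variables we compare the difference $B_2(k)-Q_2(k+1)$ as a whole. Comparing its two terms separately would lose a constant factor.

**Lemma 6.** Let $a_j=\sigma_j|g_j|$ with $\sigma_1,\dots,\sigma_n>0$. For $0\le k\le n-1$,

$$
B_2(k)\le Q_2(k+1).
$$

*Proof.* The case $k=n-1$ follows from $Q_2(n)=\sum_j\mathbb Ea_j^2$. Let $k\le n-2$, and choose $r>0$ with $\mu(r)=k+1$. Using $(k-Z)_+=(k-Z)+(Z-k)_+$ on $[0,r]$, we get

$$
B_2(k)-Q_2(k+1)=\int_0^r\mathbb E(Z(u)-k)_+\,2u\,du+\int_r^\infty\mathbb E(k-Z(u))_+\,2u\,du-r^2. \tag{8}
$$

Let $\tilde a_j$ be independent exponential variables with rates $q_j=-r^{-1}\ln G(r/\sigma_j)$, and mark their associated quantities with a tilde. By (4), the function $u\mapsto-\ln G(u/\sigma_j)$ is convex. It agrees with $q_ju$ at $u=0$ and at $u=r$. Hence

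$$
\mathbb P(a_j\le u)\le\mathbb P(\tilde a_j\le u)\quad(u\le r),\qquad
\mathbb P(a_j\le u)\ge\mathbb P(\tilde a_j\le u)\quad(u\ge r).
$$

In particular $\tilde\mu(r)=k+1$, so (8) holds for the exponential family with the same $r$.

Both $Z(u)$ and $\tilde Z(u)$ are sums of independent indicators. Thus $Z(u)$ is stochastically smaller than $\tilde Z(u)$ for $u\le r$, and stochastically larger for $u\ge r$. The first integrand in (8) is nondecreasing in $Z$ and the second is nonincreasing. Consequently

$$
B_2(k)-Q_2(k+1)\le\tilde B_2(k)-\tilde Q_2(k+1)\le0,
$$

where the last step is Lemma 5. $\square$

The main result now follows.

**Theorem 7.** For every centered Gaussian signal, every Parseval operator $\mathbf\Omega$ and every integer $M\ge0$,

$$
\mathcal E_{M+1}(\mathbf U)\ \le\ \bar{\mathcal E}_M(\mathbf\Omega)\ \le\ \mathcal E_M(\mathbf\Omega).
$$

*Proof.* Let $\rho$ be the rank of $\mathbf\Sigma$. If $M\ge\rho$, the left-hand side vanishes. Otherwise let $a_j=\sqrt{\lambda_j}|g_j|$.

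Deleting the $n-\rho$ variables that are identically zero lowers each of $n$, $Z(u)$ and $\mu(u)$ by $n-\rho$. It therefore changes neither $B_2(n-M-1)$ nor $Q_2(n-M)$. Lemma 6, applied to the remaining variables, and Lemma 4 give

$$
\mathcal E_{M+1}(\mathbf U)=B_2(n-M-1)\le Q_2(n-M)\le\bar{\mathcal E}_M(\mathbf\Omega).\qquad\square
$$

### C. Bounds for Equal Budgets

If the spectrum drops sharply, a single coefficient may account for most of the error. Theorem 7 then gives no multiplicative bound at the same $M$, so we prove one separately.

**Lemma 8.** Let $a_j=\sigma_j|g_j|$ with $\sigma_1,\dots,\sigma_n>0$. For $p>0$ and $1\le k\le n$,

$$
B_p(k)\le\Gamma(2+p)\,Q_p(k).
$$

*Proof.* Put $q_j=c/\sigma_j$ and order the variables so that $q_1\ge\dots\ge q_n$. For $0\le l<k$ let $\beta_l=(k-l)^{-1}\sum_{j>l}q_j$. Take the smallest $l$ with $q_{l+1}\le\beta_l$. Such an $l$ exists, since $l=k-1$ qualifies. Write $\beta=\beta_l$.

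If $l\ge1$, minimality gives $(k-l+1)q_l>q_l+(k-l)\beta$, that is, $q_l>\beta$. Thus

$$
q_j>\beta\quad(j\le l),\qquad q_j\le\beta\quad(j>l),\qquad\sum_{j>l}q_j=(k-l)\beta .
$$

Set $A=\sum_{j\le l}q_j^{-p}+(k-l)\beta^{-p}$.

*Lower bound on $Q_p$.* By (4), $\mathbb P(a_j\le u)\le\min(1,q_ju)$. Hence

$$
k-\mu(u)\ge\sum_{j\le l}(1-q_ju)_++(k-l)(1-\beta u).
$$

Integrating against $pu^{p-1}$ over $[0,1/\beta]$ yields $Q_p(k)\ge A/(1+p)$.

*Upper bound on $B_p$.* By (4), $B_p(k)$ can only increase if each $a_j$ is replaced by an independent exponential variable of rate $q_j$. Make this replacement, and select $a_1,\dots,a_l$ together with the $k-l$ smallest of the other variables. The first group contributes $\Gamma(1+p)\sum_{j\le l}q_j^{-p}$.

Given the ordering of $a_{l+1},\dots,a_n$, their successive spacings are independent exponential variables. Once $i<k-l$ of these variables have occurred, the next spacing has rate equal to the sum of the remaining rates, which is at least $(k-l-i)\beta$. These lower bounds are exactly the spacing rates of $k-l$ independent exponential variables of rate $\beta$. The second group therefore contributes at most $(k-l)\Gamma(1+p)\beta^{-p}$.

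Altogether $B_p(k)\le\Gamma(1+p)A\le\Gamma(2+p)Q_p(k)$. $\square$

**Theorem 9.** Let $\eta_1,\dots,\eta_n$ be standard Gaussian variables with an arbitrary joint distribution, and let $\sigma_1,\dots,\sigma_n>0$. For $p>0$ and $1\le k\le n$,

$$
\mathbb E\min_{|K|=k}\sum_{j\in K}|\sigma_jg_j|^p\ \le\ \Gamma(2+p)\ \mathbb E\min_{|K|=k}\sum_{j\in K}|\sigma_j\eta_j|^p . \tag{9}
$$

Moreover, under the assumptions of Theorem 7,

$$
\mathcal E_M(\mathbf U)\le6\,\bar{\mathcal E}_M(\mathbf\Omega)\le6\,\mathcal E_M(\mathbf\Omega). \tag{10}
$$

*Proof.* The two families in (9) have the same mean-field cost. So (9) follows from Lemma 8 for the first family and from $Q_p(k)\le B_p(k)$ for the second. For (10), delete the zero eigenvalues as in the proof of Theorem 7, and combine Lemma 8 for $p=2$ with Lemma 4. $\square$

As Section VI shows, the constant in Lemma 8 is approached at $k=1$, which corresponds to $M=n-1$. In this case the joint Gaussian structure allows us to remove the constant entirely. We need Weyl's inequalities [9].

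**Lemma 10 (Weyl).** Let an $n\times n$ matrix have eigenvalues $|\ell_1|\ge\dots\ge|\ell_n|$ and singular values $s_1\ge\dots\ge s_n$. Then $\prod_{j\le i}|\ell_j|\le\prod_{j\le i}s_j$ for every $i$, with equality for $i=n$.

**Theorem 11.** For every centered Gaussian signal, every orthogonal $\mathbf\Omega$ and every $t>0$,

$$
\mathbb P\Big(\min_i|(\mathbf\Omega\mathbf x)_i|>t\Big)\ \ge\ \mathbb P\Big(\min_j|(\mathbf U\mathbf x)_j|>t\Big).
$$

In particular, (2) holds for $M=n-1$.

*Proof.* If $\mathbf\Sigma$ is singular, the right-hand side is zero. Otherwise write $\mathbf\Omega\mathbf\Sigma\mathbf\Omega^\top=\mathbf L\mathbf L^\top$, where $\mathbf L$ is lower triangular with positive diagonal entries $\ell_1,\dots,\ell_n$.

Given the preceding coordinates, $(\mathbf\Omega\mathbf x)_i$ is Gaussian with variance $\ell_i^2$. A Gaussian law of fixed variance gives the most mass to $[-t,t]$ when its mean is zero. Successive conditioning therefore yields

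$$
\mathbb P\Big(\min_i|(\mathbf\Omega\mathbf x)_i|>t\Big)\ge\prod_iG(t/\ell_i).
$$

The matrix $\mathbf L$ has eigenvalues $\ell_i$ and singular values $\sqrt{\lambda_j}$. By Lemma 10, the vector $(\ln\ell_i)_i$ is majorized by $(\ln\sqrt{\lambda_j})_j$. The function $w\mapsto\ln G(te^{-w})$ is concave, since by (4) it is a concave decreasing function of a convex function. Karamata's inequality gives

$$
\prod_iG(t/\ell_i)\ge\prod_jG\big(t/\sqrt{\lambda_j}\big),
$$

which proves the first claim. Integrating against $2t\,dt$ proves the second. $\square$

*Remark 1.* Together with the case $M=1$ from [1, Lemma 1], Theorem 11 proves the full conjecture (2) for $n\le3$.

## V. Consequences for Transform Learning

### A. The Gain from Optimizing the Transform

Theorem 7 bounds the advantage of any transform over the KL basis by the expected energy of the $(M+1)$-th largest KL coefficient. This gives relative bounds.

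**Corollary 12.** For every Parseval operator $\mathbf\Omega$ and every integer $M\ge1$,

$$
\mathcal T_M(\mathbf\Omega)\le\Big(1+\frac1M\Big)\mathcal T_M(\mathbf U). \tag{11}
$$

If $n\ge4M$ and $\lambda_{4M}>0$, then also

$$
\mathcal E_M(\mathbf U)\le\Big(1+\frac{2\sum_{j>M/2}\lambda_j}{M^2\lambda_{4M}}\Big)\mathcal E_M(\mathbf\Omega). \tag{12}
$$

*Proof.* Let $z_1\ge z_2\ge\dots$ be the sorted squared KL coefficients, padded with zeros. Theorem 7 gives

$$
\mathcal T_M(\mathbf\Omega)-\mathcal T_M(\mathbf U)=\mathcal E_M(\mathbf U)-\mathcal E_M(\mathbf\Omega)\le\mathbb Ez_{M+1}.
$$

Inequality (11) follows from $z_{M+1}\le M^{-1}\sum_{j\le M}z_j$.

For (12), put $M'=\lceil M/2\rceil$. Since $M+1-M'\ge M/2$,

$$
\mathbb Ez_{M+1}\le\frac2M\,\mathcal E_{M'}(\mathbf U)\le\frac2M\sum_{j>M/2}\lambda_j .
$$

On the other hand, apply Lemma 4 and (5) with $r^2=\lambda_{4M}$. Since $\mathbb E\min(g^2,1)=1-ce^{-1/2}>\frac12$,

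$$
\mathcal E_M(\mathbf\Omega)\ge\lambda_{4M}\big(4M\,\mathbb E\min(g^2,1)-M\big)\ge M\lambda_{4M}.\qquad\square
$$

For a power-law spectrum $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$, the factor in (12) is $1+O(1/M)$, uniformly in $n\ge4M$.

### B. Gaussian Scale Mixtures

Because the bounds do not depend on the spectrum, they survive averaging over it.

**Corollary 13.** Let $\mathbf x=\sum_js_jg_j\mathbf u_j$, where $(\mathbf u_j)$ is a fixed orthonormal basis and $(s_1,\dots,s_n)$ is any square-integrable random vector independent of $(g_j)$. Define $\mathcal E_M$ as in Definition 1. Then, for every Parseval operator $\mathbf\Omega$ and every integer $M\ge0$,

$$
\mathcal E_{M+1}(\mathbf U)\le\mathcal E_M(\mathbf\Omega),\qquad\mathcal E_M(\mathbf U)\le6\,\mathcal E_M(\mathbf\Omega).
$$

*Proof.* Given $(s_j)$, the signal is Gaussian, and $\mathbf U$ is a KL transform for it up to the order of its rows. Apply Theorems 7 and 9 and average. $\square$

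This class includes Bernoulli–Gaussian sources, Laplace sources and Student sources of finite variance. The scales may be dependent, so structured sparsity patterns are covered too.

### C. Learning from Samples

Let $\hat{\mathbf\Sigma}=N^{-1}\sum_{i=1}^N\mathbf x_i\mathbf x_i^\top$ be computed from $N$ independent copies of a Gaussian signal, and let $\hat{\mathbf U}$ be its KL transform. One eigendecomposition then competes with the global solution of the nonconvex problem (1).

**Corollary 14.** Let $0<\delta<1$ and suppose that $\varepsilon=\big(\sqrt n+\sqrt{2\ln(2/\delta)}\big)/\sqrt N<1$. With probability at least $1-\delta$, for all integers $M\ge0$ and all Parseval operators $\mathbf\Omega$,

$$
\mathcal T_{M+1}(\hat{\mathbf U})\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2\,\mathcal T_M(\mathbf\Omega).
$$

*Proof.* The singular values of an $N\times n$ standard Gaussian matrix with $N\ge n$ lie within $\sqrt n+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$ [10, Theorem II.13]. Hence, with probability at least $1-\delta$,

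$$
(1-\varepsilon)^2\mathbf\Sigma\preceq\hat{\mathbf\Sigma}\preceq(1+\varepsilon)^2\mathbf\Sigma .
$$

Write $\mathcal T_M(\mathbf\Omega;\mathbf C)$ for the retained energy of a Gaussian signal with covariance $\mathbf C$. It is homogeneous of degree one in $\mathbf C$. It is also monotone in the semidefinite order, by Jensen's inequality, because it is the expectation of a convex function of the signal. Applying Theorem 7 to the covariance $\hat{\mathbf\Sigma}$ gives

$$
(1+\varepsilon)^2\mathcal T_{M+1}(\hat{\mathbf U};\mathbf\Sigma)
\ge\mathcal T_{M+1}(\hat{\mathbf U};\hat{\mathbf\Sigma})
\ge\mathcal T_M(\mathbf\Omega;\hat{\mathbf\Sigma})
\ge(1-\varepsilon)^2\mathcal T_M(\mathbf\Omega;\mathbf\Sigma).\qquad\square
$$

## VI. Sharpness

White noise shows that the constants in Theorems 7 and 9 cannot be improved in the generality in which they are stated. Let $\mathbf\Sigma=\mathbf I$, $a_j=|g_j|$ and $F=1-G$.

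Keeping the coefficients with $a_j>F^{-1}(\kappa/n)$ uses $n-\kappa$ terms on average and gives equality in Lemma 3. For fixed $\kappa>0$ and $n\to\infty$, its cost is

$$
Q_p(\kappa)=n\int_0^{\kappa/n}F^{-1}(v)^p\,dv=(1+o(1))\,\frac{\kappa^{p+1}}{(p+1)(cn)^p}. \tag{13}
$$

By (4) we have $F^{-1}(v)\ge v/c$. The moments of uniform order statistics then give

$$
B_2(k)\ge\frac{k(k+1)(k+2)}{3c^2(n+1)(n+2)},\qquad
B_p(1)\ge\frac{\Gamma(1+p)\,\Gamma(n+1)}{c^p\,\Gamma(n+1+p)} . \tag{14}
$$

### A. The Extra Coefficient

Fix $0\le\theta<1$, and choose $k$ so large that $k(k+1)(k+2)>(k+\theta)^3$. By (13) and (14), $B_2(k)>Q_2(k+\theta)$ for large $n$. With $M=n-k-1$ this reads

$$
\mathcal E_{M+1}(\mathbf U)>\bar{\mathcal E}_{M+1-\theta}(\mathbf U).
$$

Against average-budget competitors, no advantage smaller than one full coefficient suffices.

### B. The Multiplicative Constant

By (13), (14) and Lemma 8, $B_p(1)/Q_p(1)\to\Gamma(2+p)$. For $p=2$, this shows that the factor $6$ in the first inequality of (10) is optimal.

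Now let $V$ be uniform on $[0,1)$, put $|\eta_j|=F^{-1}\big((V+j/n)\bmod1\big)$, and attach independent random signs. Each $\eta_j$ is standard Gaussian. The minimum of the numbers $(V+j/n)\bmod1$ is uniform on $[0,1/n)$, so $\mathbb E\min_j|\eta_j|^p=Q_p(1)$. Hence $\Gamma(2+p)$ is the smallest constant for which (9) holds for all $n$ and $k$.

*Remark 2.* These examples do not contradict (2). They show that a proof of (2) cannot pass through the average-budget relaxation, and that Theorems 7 and 9 attain the best constants this relaxation allows.

## VII. Conclusion

For Gaussian signals, optimizing the transform in (1) saves at most one coefficient over principal component analysis, whatever the dimension, the spectrum and the budget. At equal budgets it gains at most a factor $1+1/M$ in retained energy and a factor $6$ in error. When $M=n-1$, an orthogonal transform gains nothing.

The Mallat–Zeitouni conjecture asserts that the extra coefficient is never needed. For real Gaussian signals with general covariance and $2\le M\le n-2$, this remains open.

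## Appendix

### Addition to the Proof of Lemma 5

Let $T=\min_ja_j$, and let $J$ be the index attaining the minimum. Then $T$ is exponential with rate $q$, and it is independent of $J$, for which $\mathbb P(J=j)=q_j/q$. Given $(T,J)$, the variables $a_i'=a_i-T$, $i\ne J$, are independent exponentials with rates $q_i$. We have

$$
\sum_{i\le k}a_{(i)}=kT+\sum_{i<k}a'_{(i)},\qquad
\sum_{i\le k}a_{(i)}^2=kT^2+2T\sum_{i<k}a'_{(i)}+\sum_{i<k}(a'_{(i)})^2 .
$$

Since $\mathbb ET=1/q$, the first identity gives the first line of (6). Since $\mathbb ET^2=2/q^2$, the second gives

$$
B_2(k)=\frac2q\Big(\frac kq+\sum_j\frac{q_j}qB_1^{(j)}(k-1)\Big)+\sum_j\frac{q_j}qB_2^{(j)}(k-1).
$$

The expression in parentheses is $B_1(k)$, which proves the second line of (6).

### Verification of (4)

The density of $|g|$ is $f(u)=ce^{-u^2/2}\le c$, so $G(u)\ge1-cu$. The ratio

$$
\frac{G(u)}{f(u)}=\int_0^\infty e^{-uv-v^2/2}\,dv
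$$

is decreasing in $u$. Thus $(-\ln G)'=f/G$ is increasing, and it equals $c$ at zero. It follows that $-\ln G$ is convex and increasing, and that $G(u)\le e^{-cu}$.

## References

[1] S. Mallat and O. Zeitouni, "A conjecture concerning optimality of the Karhunen-Loeve basis in nonlinear reconstruction," arXiv:1109.0489, 2011 (first version dated 2000).

[2] Y. Gordon, A. E. Litvak, C. Schütt, and E. Werner, "On the minimum of several random variables," *Proc. Amer. Math. Soc.*, vol. 134, pp. 3665–3675, 2006.

[3] A. E. Litvak and K. Tikhomirov, "Order statistics of vectors with dependent coordinates, and the Karhunen–Loève basis," *Ann. Appl. Probab.*, vol. 28, 2018; arXiv:1609.02126.

[4] M. Gao, Z. Ji, and C. Liu, "A correlation-gap bound for nonlinear Gaussian PCA," arXiv:2607.15035, 2026.

[5] D. Kunisky, "A revision of Litvak's conjecture on Gaussian minima and a volumetric zone conjecture," arXiv:2605.02023, 2026.

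[6] J. Bulow and P. Klemperer, "Auctions versus negotiations," *Amer. Econ. Rev.*, vol. 86, pp. 180–194, 1996.

[7] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[8] A. Genz, "Numerical computation of multivariate normal probabilities," *J. Comput. Graph. Statist.*, vol. 1, pp. 141–149, 1992.

[9] H. Weyl, "Inequalities between the two kinds of eigenvalues of a linear transformation," *Proc. Natl. Acad. Sci. USA*, vol. 35, pp. 408–411, 1949.

[10] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001, pp. 317–366.
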